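\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\obl}{\mathsf{obl}}
\newcommand{\perm}{\mathsf{perm}}
\newcommand{\pw}{\mathsf{perm}_w}
\newcommand{\naf}{\mathsf{not}}
\newcommand{\none}{\mathsf{none}}
\newcommand{\non}{\mathord{\sim}}
\newcommand{\D}{\mathcal{D}}

\title{Weak Permission without Retroactivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which semantics apply the norms of a theory, make weak permission coincide with the failure of the contrary obligation, and keep their verdict when one of their findings is recorded in the theory. We study two-party theories over $d\geq 2$ kinds of act, in which weak permissions may depend on each other circularly. Every such semantics that is given by finitely many backward-chaining proof conditions contains a hierarchy with $d$ levels, and therefore needs $d+1$ nested fixed points. The wp-semantics of Governatori and Rotolo uses one. We give a semantics that attains the bound. We then classify all semantics that meet the requirements and decide deadlocks by the kinds of act at stake. Those in which reasons do not accrue are exactly the hierarchies of presumptions whose levels are single kinds or cycles of three.
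\end{abstract}

\section{Introduction}
\label{sec:intro}

An act is weakly permitted when it is not forbidden \cite{AB}. In deontic argumentation, where obligations have to be established by argument, this becomes the requirement
\begin{equation}\label{eq:wp}\tag{WP}
\pw(l)\text{ is justified}\quad\text{iff}\quad\obl(\non l)\text{ is not justified.}
\end{equation}
Governatori and Rotolo \cite{GR} set out to meet it. Following \cite{Gov}, they show that the grounded and the stable semantics can violate \eqref{eq:wp} when two obligations conflict. They propose the \emph{wp-semantics}, a least fixed-point construction in which conflicting obligations cancel. They defend it by two principles of legality \cite{Fuller}: a court should decide neither \emph{ad hoc} nor retroactively.

Conflicts are not the only obstacle to \eqref{eq:wp}. Once weak permissions occur as conditions of norms, each of two parties may rely on a liberty that the liberty of the other takes away. The wp-semantics then justifies neither the permissions nor the prohibitions. Would better proof conditions remove these gaps? Which semantics satisfy both \eqref{eq:wp} and the principles of legality?

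We answer these questions for \emph{two-party theories}. In such a theory the statements divide between two opponents, every act has one of $d$ kinds, the weak permissions of a given kind are invoked by only one opponent, and every circular dependency passes through a weak permission. Call a semantics \emph{closed} if on these theories it applies the norms and satisfies \eqref{eq:wp}. Call it \emph{non-retroactive} if writing one of its findings into such a theory never changes its verdict. For $d\geq2$ we prove the following.
\begin{enumerate}
\item Suppose that a closed and non-retroactive semantics is given by finitely many backward-chaining proof conditions, in the manner of Defeasible Logic, with least and greatest fixed points nested at will. Then it contains a hierarchy of $d$ levels that favour the two parties alternately (Theorem~\ref{thm:hidden}). It therefore needs at least $d+1$ nested fixed points (Theorem~\ref{thm:lower}).
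\item The bound is exact. It is attained by a semantics that extends the wp-semantics. Without non-retroactivity, two fixed points suffice for every $d$ (Theorems~\ref{thm:dispute} and~\ref{thm:exact}).
\item The closed and non-retroactive semantics that decide deadlocks only by the kinds of act at stake are exactly those of a certain family of dispute games (Theorem~\ref{thm:representation}). Among them, those without accrual of reasons are exactly the hierarchies of presumptions in which each level is one kind or a cycle of three kinds (Theorem~\ref{thm:hierarchy}). These two results assume nothing about proof conditions.
\end{enumerate}
The first result assumes no ranking of norms or acts. The hierarchy arises because a closed semantics must choose between any two opposite claims. A combinatorial form of the Borsuk--Ulam theorem turns these choices into an alternating chain, and non-retroactivity makes the chain govern disputes of every size.

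Section~\ref{sec:challenge} illustrates the problem. Section~\ref{sec:lower} gives the definitions and proves the lower bound. Section~\ref{sec:new} presents the new semantics and the classification. Section~\ref{sec:discussion} discusses their scope, Section~\ref{sec:related} covers earlier work, and Section~\ref{sec:summary} concludes.

\section{Circular Permissions and Retroactivity}
\label{sec:challenge}

What should a court do when weak permissions depend on one another? Consider an invented variation on the Sea Watch 3 case discussed in \cite{GR}.

\begin{example}\label{ex:ship}
A rescue ship approaches a port. If the ship may enter and may land its passengers, the authority must not intercept it. If the authority may intercept it, the ship must neither enter nor land.
\begin{align*}
r_1\colon&\ \pw(\mathit{enter}),\pw(\mathit{land})\Rightarrow\obl(\neg\mathit{intercept})\\
r_2\colon&\ \pw(\mathit{intercept})\Rightarrow\obl(\neg\mathit{enter})\\
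r_3\colon&\ \pw(\mathit{intercept})\Rightarrow\obl(\neg\mathit{land})
\end{align*}
Two verdicts apply the norms and satisfy \eqref{eq:wp}. One permits entering and landing and forbids intercepting. The other does the opposite. The wp-semantics reaches neither, because each permission waits for a prohibition to be rejected and each prohibition waits for a permission to be decided.
\end{example}

The obvious remedy is to rank the liberties and to decide each circle in favour of the highest liberty in it. Suppose that entering ranks above intercepting, and intercepting above landing. The court finds for the ship. It is now settled that the ship may enter, so this condition can be struck from $r_1$. The remaining circle involves only intercepting and landing. The same method now finds for the authority, and $r_2$ forbids the ship to enter. Recording the finding has overturned it.

Some restriction on theories is unavoidable. The single norm $\pw(p)\Rightarrow\obl(\neg p)$ admits no verdict that applies it and satisfies \eqref{eq:wp}. The two norms $\pw(p)\Rightarrow\obl(\neg q)$ and $\pw(q)\Rightarrow\obl(\neg p)$ admit two such verdicts, but if $p$ and $q$ are acts of the same kind there is no ground for choosing between them. Two-party theories exclude both situations.

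\section{Fixed-Point Semantics and Weak Permission}
\label{sec:lower}

We use the language of \cite{GR}. A literal $l$ is an atom or a negated atom, and $\non l$ is its complement. The \emph{statements} are the expressions $l$, $\obl(l)$, $\perm(l)$ and $\pw(l)$. The pairs of \emph{contrary} statements are $\{l,\non l\}$, $\{\obl(l),\obl(\non l)\}$ and $\{\obl(l),\perm(\non l)\}$.

A rule $r\colon a_1,\dots,a_n\Rightarrow c$ has a name, a finite set of premises, and a head that is not a weak permission. A \emph{theory} is a finite set of rules, facts being rules without premises. Besides the rules of the theory there is a \emph{D-rule} $\obl(l)\Rightarrow\perm(l)$ for each $l$. An \emph{issue} of a theory is a weak permission that is a premise of one of its rules.

Every literal has a \emph{kind} in $\{1,\dots,d\}$, which is also the kind of the statements built on it. For any kinds $k,k'$ there are infinitely many atoms of kind $k$ whose negation has kind $k'$.

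It is convenient to display the individual steps of arguments as the nodes of a graph.

\begin{definition}[Dispute Graph]
The nodes of the \emph{dispute graph} of a theory $T$ are the statements, the rules of $T$, the D-rules, a node $\naf(a)$ for each statement $a$, and a node $\none(c)$ for each statement $c$ that is not a weak permission. The attacks are these:
\begin{enumerate}
\item $a$ attacks $\naf(a)$, which attacks every rule and D-rule with premise $a$;
\item every rule and D-rule with head $c$ attacks $\none(c)$, which attacks $c$;
\item every rule of $T$ attacks the contraries of its head;
\item $\obl(\non l)$ attacks $\pw(l)$.
\end{enumerate}
A \emph{dispute} is a maximal sequence $v_0,v_1,\dots$ of nodes in which each $v_{t+1}$ attacks $v_t$.
\end{definition}

Only finitely many nodes occur in the disputes that start at a given node. We use grounded, complete and stable extensions in the sense of \cite{Dung}.

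In the grounded extension of this graph, a conclusion is justified when a rule for it applies and every rule against it has a rejected premise. It is rejected when every rule for it has a rejected premise or a rule against it applies. A weak permission is justified when the prohibition is rejected, and rejected when the prohibition is justified. This is the wp-semantics stated for conclusions, and it is what \emph{wp-justified} will mean below.\footnote{We follow the reading of Defeasible Logic \cite{GMAB}, on which \cite{GR} builds. The printed definition of wp-acceptability also disregards any attacker that has been rejected. Taken literally, it rejects both ${\Rightarrow}\,\obl(a)$ and ${\Rightarrow}\,\obl(\neg a)$ at the first stage and accepts both at the second, contrary to the intended cancellation.}

\begin{definition}[Closure and Ruling]
A \emph{closure} of $T$ is the set of statements in a stable extension of its dispute graph. For a statement $a$, the \emph{ruling} $a^+$ deletes $a$ from the premises of all rules of $T$, and the ruling $a^-$ deletes all rules of $T$ with premise $a$. The resulting theories are $T[a^+]$ and $T[a^-]$. The ruling $a^+$ \emph{agrees} with a set $W$ of statements if $a\in W$, and $a^-$ agrees with $W$ if $a\notin W$.
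\end{definition}

Call a rule applicable when its premises lie in $W$. Then $W$ is a closure iff it satisfies \eqref{eq:wp} and contains any other statement exactly when some rule or D-rule for it is applicable and no rule of $T$ for a contrary is applicable. In particular, conflicting obligations cancel.

\begin{definition}[Two-Party Theory]
$T$ is a \emph{two-party theory} if every cycle of its dispute graph contains a weak permission and each statement $a$ can be assigned a party $s(a)\in\{+,-\}$ so that
\begin{enumerate}
\item $s(\non l)=-s(l)$ and $s(\obl(l))=s(\perm(l))=s(\pw(l))=-s(\obl(\non l))$;
\item the premises of each rule belong to the party of its head;
\item issues of the same kind belong to the same party.
\end{enumerate}
\end{definition}

Give each rule and D-rule to the party of its head, and give $\naf(a)$ and $\none(a)$ to $-s(a)$. Every attack then runs between the two parties. A ruling turns a two-party theory into a two-party theory. Example~\ref{ex:ship} is a two-party theory when its three acts have different kinds.

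\begin{definition}[Closed and Non-Retroactive Semantics]
A \emph{semantics} $\sigma$ assigns to each theory $T$ a set $\sigma(T)$ of justified statements, its \emph{verdict}. It is \emph{closed} if $\sigma(T)$ is a closure for every two-party theory $T$. It is \emph{non-retroactive} if, for every two-party theory $T$, a ruling that agrees with $\sigma(T)$ leaves the verdict unchanged.
\end{definition}

Nothing is required on other theories, so the lower bound also holds for semantics that meet the requirements on a larger class.

We now say what it is for a semantics to be given by proof conditions. The \emph{label} of a node records which of the five sorts of node it is. For a statement it also records the operator, if any, and the kind.

\begin{definition}[Proof System]\label{def:system}
A \emph{proof system} has a finite set $Q$ of tags, an initial tag $q_0$, and a natural number for each tag, its \emph{priority}. For each tag and each label it has a \emph{condition}, built with $\wedge$, $\vee$, true and false from expressions $\Diamond q$ (some attacker has tag $q$) and $\Box q$ (every attacker has tag $q$).

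The \emph{evaluation game} has positions $(v,q)$. In the condition for $q$ and the label of $v$, Prover resolves the disjunctions and Refuter the conjunctions. At $\Diamond q'$ Prover, and at $\Box q'$ Refuter, picks an attacker $u$ of $v$, and play moves to $(u,q')$. Prover wins at true and Refuter at false. A player who cannot move loses. Prover wins an infinite play iff the greatest priority that occurs infinitely often is even.

The system justifies a statement $a$ iff Prover has a winning strategy from $(a,q_0)$. Its \emph{depth} is the number of distinct priorities.
\end{definition}

Proof systems are the alternating automata of the modal $\mu$-calculus \cite{Wilke}. The tags of one odd priority are defined by a simultaneous least fixed point, and those of one even priority by a greatest fixed point, with higher priorities outermost. The depth thus counts nested fixed points.

Proof conditions in the style of Defeasible Logic, which quantify over the rules for and against a statement and over their premises, have this form. The wp-semantics has depth one: its tags $J$ and $R$ have priority $1$ and conditions $\Box R$ and $\Diamond J$.

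Under a proof system, the verdict on $a$ depends only on the labelled tree of disputes that start at $a$. We call this property \emph{locality}.

The first step towards the lower bound concerns the choices that a closed semantics has to make.

\begin{definition}[Outcome and Doctrine]
An \emph{outcome} is a non-empty partial function $X$ from kinds to $\{+,-\}$, and $-X$ is obtained by reversing its signs. A \emph{doctrine} is a set of outcomes that contains exactly one of $X$ and $-X$ for every outcome $X$.

In a two-party theory, the \emph{claim} of a party maps the kinds of its own issues to $+$ and the kinds of its opponent's issues to $-$.
\end{definition}

An outcome says which kinds of act are permitted and which are forbidden. The next lemma is a special case of Ky Fan's combinatorial lemma \cite{Fan}. We include his parity argument for this case.

\begin{lemma}\label{lem:fan}
For every doctrine $\D$ there are outcomes $X_1\subset\dots\subset X_d$ such that $X_i\in\D$ iff $i$ is even.
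\end{lemma}
\begin{proof}
A \emph{$j$-flag} is a chain $X_1\subset\dots\subset X_j$ of outcomes on the kinds $1,\dots,j$, where $X_i$ is defined on $i$ kinds. Its word has $1$ in place $i$ if $X_i\in\D$, and $0$ otherwise. Let $g_j$ count the $j$-flags with word $0101\dots$. We have $g_1=1$, and we show that $g_j\equiv g_{j-1}\pmod 2$ for $j\geq2$.

Call a $j$-flag \emph{upper} if $X_j(j)=+$. Count the pairs consisting of an upper flag and a member whose deletion leaves the word $0101\dots$. A flag contributes one pair if its word alternates, and zero or two otherwise. Reversing all signs matches the upper flags with word $1010\dots$ to the non-upper flags with word $0101\dots$. So the count has the parity of $g_j$.

Now group the pairs by the chain that remains. If $X_i$ was deleted and $i<j$, the chain extends to exactly two upper flags. If $X_j$ was deleted, it also extends to two, unless the kind missing from $X_{j-1}$ is $j$. In that case the chain is a $(j-1)$-flag, and every $(j-1)$-flag extends to exactly one upper flag. So the count has the parity of $g_{j-1}$. Hence $g_d$ is odd.
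\end{proof}

For the rest of this section, $\sigma$ is a closed and non-retroactive semantics given by a proof system. It may react to any detail in the drafting of a theory, so it need not follow a doctrine. We shall find pieces of theory that force it to follow one.

\begin{definition}[Module]
A \emph{module} is a theory with two distinct atoms, its \emph{input} and its \emph{output}. Both atoms and their negations have kind $1$. The input occurs only as a premise, without negation or operator, and the output is not a premise. The product $CD$ identifies the input of $C$ with the output of $D$ in otherwise disjoint copies of the two modules; copying preserves kinds. The \emph{loop} $C^\circ$ identifies the input of $C$ with its own output. We say that $\sigma$ \emph{accepts} $C^\circ$ if it justifies this atom.

For an outcome $X$, an \emph{$X$-module} is a module that is a two-party theory in which the input and the output belong to $+$ and the claim of $+$ is contained in $X$. An $X$-module $C$ with input $a$ is \emph{transparent} if its output is in $\sigma(C[a^+])$ and not in $\sigma(C[a^-])$.
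\end{definition}

\begin{example}\label{ex:links}
Let $p$ be a fresh atom of kind $k$. The following modules have input $a$ and output $b$.
\[
\begin{array}{llll}
L_k^+\colon & \Rightarrow\obl(\neg p) & a\Rightarrow\obl(p) & \pw(p)\Rightarrow b\\[2pt]
L_k^-\colon & a\Rightarrow\obl(\neg p)\quad & \pw(p)\Rightarrow\neg b\quad & \Rightarrow b\\[2pt]
N\colon & a\Rightarrow\neg b & \Rightarrow b
\end{array}
\]
We call $L_k^+$ and $L_k^-$ \emph{links}. In a closure, the output of a link holds iff its input holds. In $L_k^+$ this happens because $a$ creates a conflict that cancels the prohibition of $p$. So $L_k^{X(k)}$ is a transparent $X$-module. Every dispute that leads from the output of a link to its input passes through $\pw(p)$. The output of $N$ holds in a closure iff its input does not.
\end{example}

\begin{lemma}\label{lem:transparent}
Let a two-party theory $T$ contain a transparent module $C$, and suppose that no atom of $C$ other than its input occurs in the head of a rule outside $C$. Then $\sigma(T)$ contains the output of $C$ iff it contains the input.

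If $C$ and $D$ are transparent $X$-modules, then so is $CD$, and $NCN$ is a transparent $(-X)$-module.
\end{lemma}
\begin{proof}
Make the ruling on the input $a$ that agrees with $\sigma(T)$. The verdict does not change. The disputes that start at the output are now those of $C[a^+]$ or of $C[a^-]$, so locality gives the first assertion.

The parties of $C$ and $D$ combine to make $CD$ an $X$-module. Exchanging the parties inside $C$ makes $NCN$ a $(-X)$-module. To check transparency, make a ruling on the input and follow its effect to the output, using locality, the first assertion and the behaviour of $N$.
\end{proof}

The next lemma is the usual composition argument for automata. It is where the finiteness of the proof system is used.

\begin{lemma}\label{lem:types}
There is a map $\tau$ from modules to a finite semigroup such that $\tau(CD)=\tau(C)\tau(D)$, and such that whether $\sigma$ accepts $C^\circ$ depends only on $\tau(C)$.
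\end{lemma}
\begin{proof}
Consider plays of the evaluation game that start at the output of $C$. A play \emph{exits with} $(q',p)$ if it reaches the input with tag $q'$ and $p$ is the greatest priority seen before that moment. Let $\tau(C)$ be the set of pairs $(q,Z)$ such that Prover has a strategy from tag $q$ under which every play either exits with a pair in $Z$, or never exits and is won by her. There are finitely many possible values of $\tau$.

A play in $CD$ runs in $C$ and then, if it exits, in $D$. Hence $(q,Z)\in\tau(CD)$ iff $(q,Z')\in\tau(C)$, where $Z'$ consists of the pairs $(q',p)$ with
\[
\bigl(q',\{(q'',p'):(q'',\max(p,p'))\in Z\}\bigr)\in\tau(D).
\]
So $\tau(C)$ and $\tau(D)$ determine $\tau(CD)$, and the values of $\tau$ form a semigroup.

In the \emph{summary game}, Prover at tag $q$ offers a set $Z$ with $(q,Z)\in\tau(C)$, Refuter picks $(q',p)\in Z$, and play continues at $q'$. A player who cannot move loses. Prover wins an infinite play iff the greatest $p$ picked infinitely often is even.

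Prover wins the summary game from $q_0$ iff $\sigma$ accepts $C^\circ$. In one direction, she concatenates the strategies that witness her offers. In the other, she maintains a play on $C^\circ$ that follows her winning strategy. She offers the set of all next exits that this strategy allows, and she extends the play to the exit that Refuter picks. In both directions, a play with infinitely many exits has the same greatest recurring priority as its summary. The summary game depends only on $\tau(C)$.
\end{proof}

\begin{lemma}\label{lem:dominant}
There are a doctrine $\D$ and, for each outcome $X$, a transparent $X$-module $E_X$ that begins with a link, such that for every transparent $X$-module $C$,
\begin{equation}\label{eq:dominant}
\sigma\text{ accepts }(E_XCE_X)^\circ\quad\text{iff}\quad X\in\D.
\end{equation}
\end{lemma}
\begin{proof}
We use three standard facts about a finite semigroup $M$ \cite{CP}. It has a least two-sided ideal. Every element has an idempotent power. If $e$ is an idempotent of the least ideal, then $eMe$ is a group with identity $e$.

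By Lemmas~\ref{lem:transparent} and~\ref{lem:types}, the values of $\tau$ on transparent $X$-modules form a finite semigroup $M$. Take a transparent $X$-module $D$ whose value lies in the least ideal, and a link $L=L_k^{X(k)}$. Let $E_X$ be a power of $LD$ whose value $e$ is idempotent. Then $e$ lies in the least ideal. Put $X\in\D$ iff $\sigma$ accepts $E_X^\circ$.

Let $F=E_XCE_X$. Since $\tau(F)$ lies in the finite group $eMe$, we have $\tau(F^n)=e$ for some $n\geq1$. The loops $F^\circ$ and $(F^n)^\circ$ have the same labelled tree of disputes. Locality and Lemma~\ref{lem:types} therefore give \eqref{eq:dominant}.

It remains to show that $\D$ is a doctrine. Write $E=E_X$ and $E'=E_{-X}$, and consider
\[
T=(E\,N\,E'\,E'\,N\,E)^\circ .
\]
This is a two-party theory: exchange the parties inside the copies of $E'$, and note that a cycle around the loop passes through a link. Let $b$ be the atom at which the loop is closed, and $b'$ the atom between the two copies of $E'$.

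By \eqref{eq:dominant} with $C=NE'E'N$, we have $b\in\sigma(T)$ iff $X\in\D$. Read from $b'$, the same theory is $(E'\,NEEN\,E')^\circ$, so $b'\in\sigma(T)$ iff $-X\in\D$. Between $b$ and $b'$ lie two transparent modules and one copy of $N$. By Lemma~\ref{lem:transparent}, exactly one of $b$ and $b'$ is justified.
\end{proof}

To state what a hierarchy of modules does, we use parity games. A \emph{parity game} $G$ has finitely many vertices. Each vertex has a priority and a finite list of sets of vertices. At a vertex, Even picks a set from its list and Odd picks the next vertex from that set. A player who cannot move loses. Even wins an infinite play iff the greatest priority that occurs infinitely often is even. From each vertex, one of the players has a winning strategy \cite{Zielonka}.

Given a module $E_i$ for each priority $i$, we build a theory $T_G$. For each vertex $v$, of priority $i$, it contains a fresh copy of $E_i$ with output $b_v$ and input $m_v$, and a second fresh copy with output $m_v$ and input $c_v$. For each set $S$ in the list of $v$ it contains the \emph{junction rule}
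\[
\{b_u:u\in S\}\Rightarrow c_v .
\]
The next theorem says that, however suitable modules are connected, the highest one that keeps recurring in a dispute decides it.

\begin{theorem}\label{thm:hidden}
Let $\sigma$ be a closed and non-retroactive semantics given by a proof system. Let $I$ be $\{1,\dots,d\}$ or $\{2,\dots,d+1\}$. There are modules $E_i$, $i\in I$, with the following property. For every parity game $G$ with priorities in $I$, $T_G$ is a two-party theory, and $b_v\in\sigma(T_G)$ iff Even wins $G$ from $v$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:fan} to the doctrine of Lemma~\ref{lem:dominant}. For the second choice of $I$, reverse all signs and raise the indices by one. In either case we obtain an increasing chain of outcomes $X_i$, $i\in I$, with $X_i\in\D$ iff $i$ is even. Put $E_i=E_{X_i}$.

The outcomes in the chain agree wherever they are both defined, and every cycle that leaves a module passes through a link. So $T_G$ is a two-party theory. By closure and Lemma~\ref{lem:transparent}, the atoms $b_v$, $m_v$ and $c_v$ receive the same verdict, and they are justified iff the list of $v$ has a set $S$ with $b_u$ justified for all $u\in S$. The vertices won by Even satisfy the same equation.

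Call a vertex \emph{live} if it occurs in some set of some list. By the equation, it suffices to show that $\sigma$ and the game agree on the live vertices. We use induction on their number, the case of none being immediate.

Let $u$ be live. Obtain $G[u^+]$ by deleting $u$ from all sets, and $G[u^-]$ by deleting all sets that contain $u$. These games have fewer live vertices, and
\[
T_G[b_u^{\pm}]=T_{G[u^{\pm}]}.
\]
They amount to declaring that a move to $u$ wins at once for Even, respectively for Odd. If the declaration favours the player who wins $G$ from $u$, it changes no winner, because a winning strategy never enters a vertex won by the opponent.

If $\sigma$ and the game agree on some live $u$, make the corresponding ruling. It changes neither the verdict nor the winners, and the induction hypothesis finishes the proof.

Suppose instead that they disagree on every live vertex. Choose a live vertex $u$ whose priority $i$ is greatest among the live vertices. One of $G[u^+]$ and $G[u^-]$ has the same winners as $G$. The other corresponds to the ruling that agrees with $\sigma(T_G)$. By non-retroactivity and induction, its winners are those indicated by $\sigma(T_G)$. So the two games have different winners at every live vertex. Since $G[u^+]$ is at least as favourable to Even as $G[u^-]$,
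\begin{equation}\label{eq:pivot}
\text{Even wins }G[u^+]\text{ from }u,\qquad\text{and Odd wins }G[u^-]\text{ from }u.
\end{equation}

Let $C$ consist of the junction rules of all live vertices and the modules of the live vertices other than $u$. Give it output $c_u$ and input $b_u$. By the choice of $i$, it is an $X_i$-module. The disputes from $c_u$ in $C[b_u^\pm]$ are those in $T_{G[u^\pm]}$. By \eqref{eq:pivot}, induction and locality, $C$ is transparent.

The part of $T_G$ that belongs to the live vertices is the loop $(E_iCE_i)^\circ$, closed at $m_u$. No dispute from $m_u$ leaves this part. By Lemma~\ref{lem:dominant}, $m_u$, and hence $b_u$, is justified iff $i$ is even.

In $G$, the player favoured by the priority $i$ wins from $u$. He follows his strategy from \eqref{eq:pivot} until the opponent makes a deleted move. This either is a move to $u$ or lets him move to $u$, and he then starts again. If he starts again finitely often, his last strategy wins. Otherwise $i$ is the greatest recurring priority. So Even wins from $u$ iff $i$ is even. Thus $\sigma$ and the game agree on $u$, a contradiction.
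\end{proof}

We combine this with the strictness of the alternation hierarchy. Consider infinite binary trees whose nodes carry an owner, Even or Odd, and a priority. Such a tree is a game in which the owner of a node chooses a child. Let $d\geq2$, and let $I,I'$ be the sets $\{1,\dots,d\}$ and $\{2,\dots,d+1\}$ in either order. Bradfield \cite{Bradfield} and Arnold \cite{Arnold} proved:
\begin{quote}
No alternating parity tree automaton with priorities in $I'$ accepts exactly the trees with priorities in $I$ that are won by Even.
\end{quote}
Such an automaton is as in Definition~\ref{def:system}, except that its conditions refer to the left and the right child. The trees on which it errs form a regular language. By Rabin's theorem, a non-empty regular tree language contains the unfolding of a finite graph (see \cite{Thomas}). So the automaton already errs on the unfolding of a finite game.

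\begin{theorem}\label{thm:lower}
Let $d\geq2$. Every proof system whose semantics is closed and non-retroactive has depth at least $d+1$.
\end{theorem}
\begin{proof}
Suppose that the depth is at most $d$. Merge neighbouring priorities of equal parity and renumber them. The priorities then lie in a set $I'$ that is $\{1,\dots,d\}$ or $\{2,\dots,d+1\}$. Let $I$ be the other set, and take the modules of Theorem~\ref{thm:hidden} for $I$.

Consider a finite game $G$ with priorities in $I$, in which each vertex $v$ has an owner, a left successor $u_0$ and a right successor $u_1$. By duplicating vertices we may assume $u_0\neq u_1$. The list of $v$ is $\{u_0\},\{u_1\}$ if Even owns $v$, and $\{u_0,u_1\}$ otherwise. The labelled part of the dispute graph that leads from $b_v$ to $b_{u_0}$ and $b_{u_1}$ depends only on the owner and the priority of $v$.

Summarise this part as in Lemma~\ref{lem:types}, with exits $(j,q',p')$ that also record which $b_{u_j}$ is reached. Define a tree automaton with a state $(q,p)$, of priority $p$, for each tag $q$ and each priority $p$ of the proof system. It starts with tag $q_0$. In state $(q,p)$, Prover offers a set $Z$ of exits that she can secure from $q$. Refuter picks $(j,q',p')\in Z$, and the automaton moves to child $j$ in state $(q',p')$.

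The translation of strategies in Lemma~\ref{lem:types} shows that this automaton accepts the unfolding of $G$ from $v$ iff $b_v\in\sigma(T_G)$. By Theorem~\ref{thm:hidden}, this holds iff Even wins from $v$. The automaton has priorities in $I'$ and errs on no finite game, which is impossible.
\end{proof}

The bound does not depend on the number of tags. In particular, adding tags and clauses to the least fixed-point construction of the wp-semantics cannot make it both closed and non-retroactive.

\section{A Dispute Semantics for Weak Permission}
\label{sec:new}

The lower bound suggests how to proceed. We let the parties conduct the dispute, and we apply a doctrine only to the issues to which they keep returning.

\begin{definition}[Dispute Semantics]
In a dispute $v_0,v_1,\dots$, Pro asserts the nodes of even index and Con those of odd index. After the first node, each player chooses the nodes he asserts. A finite dispute is won by the player who asserts its last node.

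A kind \emph{recurs} for a player if he asserts weak permissions of that kind infinitely often. An infinite dispute \emph{has an outcome} if some kind recurs and no kind recurs for both players. The outcome maps the kinds that recur for Pro to $+$ and those that recur for Con to $-$. Given a doctrine $\D$, Pro wins if the outcome is in $\D$, and Con wins if it is not. An infinite dispute without an outcome is a draw.

The verdict $\sigma_\D(T)$ consists of the statements from which Pro has a winning strategy.
\end{definition}

In a two-party theory every infinite dispute has an outcome. Each party asserts only its own nodes. It wins an infinite dispute iff its claim, restricted to the recurring kinds, is in $\D$.

\begin{theorem}\label{thm:dispute}
For every doctrine $\D$ and theory $T$, the verdict $\sigma_\D(T)$ contains all wp-justified statements. If every infinite dispute of $T$ has an outcome, then $\sigma_\D(T)$ is a closure and is unchanged by the rulings that agree with it. In particular, $\sigma_\D$ is closed and non-retroactive.
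\end{theorem}
\begin{proof}
Let $J$ and $R$ be the sets of nodes from which Pro, respectively Con, has a winning strategy. They are disjoint. Removing the first node of a dispute exchanges the roles of the players and reverses the outcome. Hence a node is in $R$ iff some attacker is in $J$, and it is in $J$ iff all its attackers are in $R$. So $J$ is a complete extension and contains the grounded extension.

If there are no draws, the dispute from any node is a Muller game on a finite graph, and such games are determined \cite{McNaughton}. Then $R$ is the complement of $J$, so $J$ is stable.

If $a\in J$, the ruling $a^+$ deletes attacks made by $\naf(a)$, which is in $R$. If $a\in R$, the ruling $a^-$ deletes rules that are in $R$. A player who follows a winning strategy chooses only nodes of $J$. So all winning strategies remain available and remain winning.
\end{proof}

The hypothesis on outcomes also holds for every theory whose dispute graph is acyclic, whether or not it has two parties. We next single out the doctrines that come from a ranking.

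\begin{definition}[Hierarchy of Presumptions]
A \emph{hierarchy of presumptions} gives each kind $k$ a sign $\varepsilon_k$ and divides the kinds into linearly ordered levels. A kind \emph{outranks} all kinds on lower levels. Each level is a single kind, or three kinds that outrank one another cyclically.

A kind $k$ in the domain of an outcome $X$ is \emph{upheld} if $X(k)=\varepsilon_k$, and \emph{overridden} otherwise. The hierarchy \emph{selects} $X$ if some upheld kind outranks every overridden kind.
\end{definition}

The sign $\varepsilon_k$ says whether acts of kind $k$ are presumed permitted or presumed forbidden when a dispute about them does not end.

\begin{lemma}\label{lem:order}
Given a hierarchy and an outcome $X$, there is a linear order on the domain of $X$ such that an outcome $Y\subseteq X$ is selected iff its greatest kind is upheld. The selected outcomes form a doctrine.
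\end{lemma}
\begin{proof}
Restrict the outranking relation to pairs of one upheld and one overridden kind. A cycle of the restricted relation would have at least four elements and would lie within one level. So there is none, and the restricted relation extends to a linear order. The greatest kind of $Y$ outranks all kinds of $Y$ that have the opposite status, which proves the first assertion. The same order serves for $-X$, so exactly one of $X$ and $-X$ is selected.
\end{proof}

\begin{example}
In Example~\ref{ex:ship}, presume all three acts permitted and rank them as before. The authority asserts $\pw(\mathit{intercept})$, and the ship invokes $r_1$. The authority chooses which premise of $r_1$ to contest, and it always contests $\pw(\mathit{land})$. Only intercepting and landing recur, so the authority wins. The high rank of entering does not help the ship, because its case also needs the liberty to land. By Theorem~\ref{thm:dispute}, recording any of these findings leaves the verdict intact.
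\end{example}

\begin{theorem}\label{thm:exact}
For $d\geq2$, the least depth of a proof system with a closed and non-retroactive semantics is exactly $d+1$. For every $d$, there is a proof system of depth two with a closed semantics.
\end{theorem}
\begin{proof}
Take the hierarchy with levels $1<\dots<d$ and all presumptions $+$. The proof system follows the dispute, with Prover acting as Pro. Its tag records a priority and the player who asserted the current node. Its condition has the form $\Box q$ at Pro's nodes and $\Diamond q$ at Con's.

After a weak permission of kind $k$, the next tag has as its priority the even member of $\{k-1,k\}$ if Pro asserted it, and the odd member if Con did. After any other node it has priority $0$. In a dispute with an outcome, the greatest recurring priority is the one produced by the greatest recurring kind. So the system agrees with the dispute semantics on two-party theories, and its priorities are $0,\dots,d$. Theorems~\ref{thm:lower} and~\ref{thm:dispute} give the first assertion.

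For the second, fix a doctrine $\D$. After move $t$ of a dispute, let $Y_t$ contain $(k,+)$ if some continuation has Pro assert a weak permission of kind $k$, and $(k,-)$ if some continuation has Con do so. These sets decrease. In an infinite dispute of a two-party theory they stabilise at an outcome. Let Pro win iff this outcome is in $\D$. This game is determined, and removing the first node of a dispute exchanges the winners. As in Theorem~\ref{thm:dispute}, Pro's winning nodes form a stable extension.

A proof system plays this game by having Prover announce $Y_t$ at each move. Refuter may challenge the presence of a pair. This is a reachability assertion, checked by tags of priority $1$. He may also challenge the absence of a pair, which is checked by tags of priority $2$. If he does neither, the dispute continues with a tag of priority $2$ when $Y_t\in\D$, and of priority $1$ otherwise.
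\end{proof}

The wp-semantics is exactly what the hierarchies have in common.

\begin{corollary}\label{cor:wp}
In a two-party theory, a statement is wp-justified iff it is justified under every hierarchy of presumptions.
\end{corollary}
\begin{proof}
One direction is Theorem~\ref{thm:dispute}. For the other, choose presumptions opposite to the claim of the party that owns the statement. This party loses all infinite disputes. It therefore wins iff it can force a finite win, which is the evaluation game of the wp-semantics.
\end{proof}

We turn to the second principle of legality, the ban on \emph{ad hoc} decisions. A verdict decides an issue $a$ \emph{for} the party $s(a)$ if it contains $a$, and for the other party otherwise. Likewise, $a^+$ is a ruling for $s(a)$ and $a^-$ is a ruling for the other party.

\begin{definition}[Deadlock]
Let $\sigma$ be non-retroactive. A two-party theory $T$ with at least one issue is a \emph{deadlock} for $\sigma$ if, after a ruling on any one issue for either party, $\sigma$ decides all issues of $T$ for that party. By non-retroactivity, $\sigma(T)$ then decides all issues for one party, the \emph{winner}. The semantics is \emph{principled} if no outcome is the winner's claim in one deadlock and the loser's claim in another.
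\end{definition}

In a deadlock, whichever finding comes first confirms itself and settles all the issues. A principled semantics decides these cases by the kinds of act that each party wants permitted and forbidden. The definition constrains no other case.

\begin{theorem}\label{thm:representation}
A semantics is closed, non-retroactive and principled iff it agrees with $\sigma_\D$ on all two-party theories, for some doctrine $\D$.
\end{theorem}
\begin{proof}
A ruling on an issue $a$ for a party deletes only moves of its opponent. If the opponent makes such a move in the original theory, the party can force the dispute to reach $a$.

Let $T$ be a deadlock for $\sigma_\D$, and consider the party whose claim is in $\D$. For each issue $a$, this party has a strategy from every issue that either wins or reaches $a$ after at least one move. It uses these strategies in rotation, passing to the next whenever the current target is reached. If the rotation stops, the last strategy wins. Otherwise every issue is asserted infinitely often, and the party wins because its claim is in $\D$. So the winner's claim is always in $\D$, and $\sigma_\D$ is principled. Theorem~\ref{thm:dispute} gives the other two properties.

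Conversely, let $\sigma$ have the three properties. Since it is principled, some doctrine $\D$ contains the winner's claim in every deadlock for $\sigma$. We show that $\sigma(T)=\sigma_\D(T)$ by induction on the number of issues. Without issues, the dispute graph is acyclic and there is only one closure. If the two verdicts agree on an issue, the corresponding ruling changes neither of them and reduces the number of issues.

Suppose that they disagree on every issue, and let $a$ be any issue. One ruling on $a$ agrees with $\sigma(T)$ and the other with $\sigma_\D(T)$. By induction, the two semantics coincide after either ruling. By non-retroactivity, the two resulting verdicts are $\sigma(T)$ and $\sigma_\D(T)$, so they differ on every issue.

In the dispute game, a party does at least as well after a ruling for it as after the opposite ruling. Hence it wins every issue after a ruling for it. So $T$ is a deadlock for both semantics. Both award it to the party whose claim is in $\D$, a contradiction.
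\end{proof}

Under some doctrines, two rules together establish what neither establishes alone, because a party can alternate between them. Call a semantics \emph{free of accrual} if, whenever two distinct rules of a two-party theory have the same head, at least one of the two can be deleted without changing the verdict.

\begin{theorem}\label{thm:hierarchy}
A semantics is closed, non-retroactive, principled and free of accrual iff it agrees on all two-party theories with the dispute semantics of a hierarchy of presumptions.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:representation}, we need only determine when $\sigma_\D$ is free of accrual.

Suppose that $\D$ comes from a hierarchy, and fix a two-party theory. Order the kinds of its issues by Lemma~\ref{lem:order}, applied to the claim of $+$. Give the issues of the $j$th kind the even member of $\{j-1,j\}$ as priority if that kind is upheld, and the odd member otherwise. Give all other nodes priority $0$. The dispute becomes a parity game between the parties.

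Let two rules have head $c$. Route every move to a rule of the theory with head $c$ through one new position, of priority $0$, at which the party $s(c)$ chooses the rule. In a parity game each player has one memoryless strategy that wins from all his winning positions \cite{Zielonka}. The strategy of $s(c)$ chooses a single rule at the new position, so one of the two given rules is unused. Deleting it changes no winner.

Conversely, let $\sigma_\D$ be free of accrual. We first show that $\D$ is closed under unions of compatible outcomes. If it is not, reversing signs gives compatible $X,Y\notin\D$ with $X\cup Y\in\D$. Take the product of the links $L_k^{X(k)}$, with input $c$ and output $b$. Take the product of the links $L_k^{Y(k)}$, with input $c$ and output $b'$. Add the rules $b\Rightarrow c$ and $b'\Rightarrow c$. This is a two-party theory.

Inside a link, the only departure from the path to the input is answered by a rule without premises, and so loses. The path through $L_k^\pm$ contains one weak permission, of kind $k$, asserted by the party $\pm$. Hence $+$ wins from $c$ by alternating between the two rules, which produces $X\cup Y$. With either rule deleted, it can produce only $X$ or only $Y$, and it loses. This contradicts freedom of accrual.

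Now choose $\varepsilon_k$ so that the outcome $\{(k,\varepsilon_k)\}$ is in $\D$. Write $(A,B)$ for the outcome with upheld kinds $A$ and overridden kinds $B$; its reverse is $(B,A)$. Say that $k$ outranks $k'$ if $(\{k\},\{k'\})\in\D$. This relation is a tournament. Closure under unions gives:
\begin{quote}
If $A\neq\emptyset$ and every kind in $B$ is outranked by a kind in $A$, then $(A,B)\in\D$.
\end{quote}
A cycle $k_1,k_2,k_3,k_4$ of the tournament would put both $(\{k_1,k_3\},\{k_2,k_4\})$ and its reverse in $\D$. So there is no cycle of length four. Every strongly connected tournament with at least four vertices has such a cycle \cite{HM}. The strong components are therefore single kinds or cycles of three, and they are linearly ordered.

We have obtained a hierarchy. By the displayed property, every outcome that it selects is in $\D$. Both sets of outcomes are doctrines, so they are equal.
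\end{proof}

\section{Discussion}
\label{sec:discussion}

The argument from legality in \cite{GR} concerns two conflicting obligations. There a court can satisfy \eqref{eq:wp} without preferring either norm. With circular permissions it cannot stay neutral, and Corollary~\ref{cor:wp} shows that on two-party theories the wp-semantics stops exactly where the hierarchies begin to disagree. A court that goes further must also take care how it uses its preferences. In Example~\ref{ex:ship}, one ranking is retroactive when applied to the whole circle and non-retroactive when applied to the issues that the parties keep contesting.

The hierarchies of Theorems~\ref{thm:hidden} and~\ref{thm:hierarchy} differ. The first ranks modules, which may be large and may mix several kinds. It is present even in a semantics that depends on drafting or allows accrual. The second ranks the kinds themselves and determines every verdict on a two-party theory. Transitivity is not among its assumptions, and cycles of three are the only way in which transitivity can fail.

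The results have limits. Theorems~\ref{thm:hidden} and~\ref{thm:lower} concern proof systems. They do not cover semantics that accumulate unbounded numerical weights, or that inspect more of the graph than its tree of disputes. The classification concerns two-party theories, and it excludes semantics that decide deadlocks by counting acts of the same kind. Where a dispute can end in a draw, $\sigma_\D$ may leave gaps.

Depth measures logical form, and the lower bound says nothing about running time. On a two-party theory, a hierarchy is evaluated by solving one parity game of polynomial size with at most $d+1$ priorities. This takes polynomial time for fixed $d$, and quasi-polynomial time in general \cite{Calude}. Polynomial bounds for all parity games have recently been reported \cite{Poly}, and they would carry over. None of our proofs depends on them.

\section{Related Work}
\label{sec:related}

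Arguments for weak permission appear in \cite{BHS}, and Defeasible Deontic Logic derives weak permission from the refutation of a prohibition \cite{GORS}. The closest work is \cite{Gov,GR}. It examines particular semantics in the presence of conflicting obligations. We keep the cancellation of conflicts from \cite{GR}, turn its two informal principles into axioms, and quantify over semantics. Our treatment of circular permissions and the resulting bounds have no counterpart there.

Non-retroactivity is a form of cumulativity, which Dix \cite{Dix} studied for logic programs. Papadimitriou and Yannakakis \cite{PY} obtain total models of programs without odd cycles by breaking ties one component at a time. The first remedy considered in Section~\ref{sec:challenge} is of this type. Value-based argumentation \cite{BC} also uses a ranking to resolve cycles. It does so by letting some attacks fail, whereas a closure respects every attack.

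Justification theory evaluates infinite branches of justifications and can nest systems of them \cite{DBS}. Marynissen, Bogaerts and Denecker \cite{MBD} connect it with games on graphs. Our dispute semantics follows the same idea. Theorem~\ref{thm:representation} supplies a converse, by deriving the game from conditions on verdicts.

The tools from the theory of games and automata are known. The rotation of strategies is McNaughton's \cite{McNaughton}. Zielonka \cite{Zielonka} relates memoryless strategies to closure under unions, and Colcombet and Niwi\'nski \cite{CN} characterise parity conditions by memoryless determinacy. Theorem~\ref{thm:hierarchy} adds the requirement that one doctrine serve every division of the kinds between the parties, which is where the cycles of three arise. Alternating chains as a measure of complexity go back to Wagner \cite{Wagner}, and the use of idempotents to analyse loops is standard \cite{PP}. The new step is Theorem~\ref{thm:hidden}, which derives a full hierarchy from closure and non-retroactivity by combining these ideas with Fan's lemma.

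\section{Summary}
\label{sec:summary}

We have studied how weak permission can coincide with the failure of prohibition without retroactive effects. On two-party theories with $d\geq2$ kinds of act, a closed and non-retroactive proof system needs $d+1$ nested fixed points, and a hierarchy of presumptions attains this bound. On the same theories, the closed, non-retroactive and principled semantics are exactly the dispute semantics. Those that are also free of accrual are exactly the hierarchies, and their common part is the wp-semantics.

\end{document}
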